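# Generalized Measurement Models of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Silva and Scheines (2004) proved that tetrad constraints give a sound clustering of indicators even when the latent variables are related in an arbitrary way. Their clusters have one latent each, and their theorem does not say how much survives purification. We extend the guarantee to clusters with any number of latents, to all polynomial equality constraints, and to feedback among indicators, still for every latent distribution. We then treat purification as an optimization problem. For $n$ observed variables, the score (indicators) − 2(latents) − (discarded variables) can be maximized exactly in $O(n^3)$ arithmetic operations, while any lower price for discarding makes the problem NP-hard. The complete algorithm takes $O(n^5)$ operations whatever the latent dimension. For almost every latent covariance matrix, it recovers the well measured components of a measurement model regardless of what the other components look like.

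**Keywords:** causal discovery, latent variable models, measurement models, purification, non-commutative rank

## 1 Introduction

A questionnaire item seldom reflects a single cause. Questions about sleep, appetite and concentration may each respond to depression, anxiety and physical illness, in different proportions. Some answers also influence later answers. An analyst would like to set the contaminated items aside, group the others by their hidden causes, and know that the grouping is causally correct.

Silva and Scheines (2004), henceforth SS, give such a guarantee for their algorithm BuildPureClusters. Their Theorem 5 says that retained variables are not ancestors of one another, that variables in different clusters have no common latent parent, and that the tetrad and partial correlation constraints entailed by the output are true. Its attraction is that it allows an arbitrary latent distribution. However, each output cluster has a single latent, and an empty output satisfies the theorem.

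Consider two groups of $2k+1$ indicators, each loading on its own $k\ge2$ latents, with generic parameters. No minor of order at most $k$ with disjoint rows and columns vanishes, so BuildPureClusters keeps at most one variable. Enumerating larger minors has a cost exponential in $k$.

We remove the restriction on dimension and add guarantees on what is found. The sections are as follows:

- **Section 2: Related work** reviews later developments and credits the tools we use;
- **Section 3: Problem statement and assumptions** defines the models and the output;
- **Section 4: Learning measurement models** extends the theorem of SS to every dimension (Theorem 1);
- **Section 5: Purification and identifiability** finds an optimal choice of variables in polynomial time (Theorem 2) and shows what it recovers (Theorems 3 and 4), including the example above;
- **Section 6: Computational limits** shows that our price for discarding a variable cannot be lowered (Theorem 5);
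- **Section 7: Discussion and future work** states what remains open.

All proofs are in the Appendix.

## 2 Related work

Silva and Scheines (2005) developed the tetrad rules for nonlinearly related latents further, and Silva et al. (2006) strengthened the conclusions for linear models. Kummerfeld and Ramsey (2016) and Kummerfeld et al. (2014) search for clusters with one and with two latents. Li et al. (2026) replace covariance ranks by Hessian ranks and apply them to pure one-factor models.

Methods for higher dimensions rest on trek separation (Sullivant et al., 2010), which Spirtes (2013) extended to partially nonlinear and cyclic models. The closest to ours are those of Huang et al. (2022) and Dong et al. (2024). They need fewer indicators than our recovery theorems, and they also learn the structure among latents. However, they search over subsets whose size grows with the latent dimension. Their correctness theorems also assume rank faithfulness and conditions on the whole graph. Theorem 1 needs neither faithfulness of the latent distribution nor the existence of pure indicators.

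In factor analysis, Anderson and Rubin (1956) identify error variances when two disjoint bases remain after deleting any row of the loading matrix. Our counting conditions are variants of the graphical form of this rule (see Hosszejni and Frühwirth-Schnatter, 2022). Saunderson et al. (2012) compute diagonal plus low-rank decompositions under incoherence. Tunçel et al. (2022) do so for bounded rank and prove the general problem hard. These works take the set of variables as given. Our problem is to choose the variables and to justify a causal reading of the choice. Combinations of indicators that cancel their common factors, our null vectors, are also used by Achim (2024).

Our optimization step uses fractional linear matroid parity. We borrow the skew-symmetric representation of Lovász (1979), the idea of a canonical dual solution (Chang et al., 2001), and the uncrossing argument and second-order blow-up theorem of Oki and Soma (2023). Varying the measurement coefficients while holding the latent distribution fixed is the idea of SS.

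## 3 Problem statement and assumptions

### 3.1 Interpretation and parameterization

Let $G$ be a directed graph with latent nodes and observed nodes $O=\{1,\dots,n\}$. No observed node is an ancestor of a latent, and each has a latent parent. Unlike SS, we allow cycles among observed nodes. A node counts as its own ancestor and descendant. The *measurement model* consists of the edges into $O$, and the observed vector satisfies

$$\mathbf X=B\mathbf X+\Lambda\mathbf L+\epsilon ,$$

where $B$ and $\Lambda$ are supported on these edges and $I-B$ is invertible. The errors have variances $\zeta_i>0$ and are independent of one another and of $\mathbf L$. The latent distribution is arbitrary, provided its covariance matrix $\Phi$ is finite with positive diagonal.

Let $\Theta=(B,\Lambda,\zeta)$. As in SS, *almost surely* means for all $\Theta$ outside a Lebesgue null set, with $G$ and $\Phi$ fixed. Thus $\Phi$ may satisfy any number of accidental constraints.

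The input is the population covariance matrix $\Sigma=(\sigma_{ij})$. For any node $Z$, write $\sigma_Z=\operatorname{Cov}(\mathbf X,Z)$. Unit vectors are denoted $e_i$, and vectors indexed by a subset of $O$ are padded with zeros when necessary.

### 3.2 Selections and clusterings

**Definition 1 (Selection)** *A selection $(S,J,\Omega)$ consists of a set $S\subseteq O$ of indicators, a disjoint set $J\subseteq O$ of discarded variables, and a real diagonal matrix $\Omega=\operatorname{diag}(\omega_i)$ supported on $S$. Put*

$$O'=O\setminus J,\qquad N=(\Sigma-\Omega)[O',S].$$

*The null space of the selection is $\ker N$, and its score is $|S|-2\operatorname{rank}N-|J|$.*

The $\omega_i$ are proposed error variances. The rank of $N$ counts the factors needed to explain all covariances between $S$ and $O'$. Variables in $O'\setminus S$ are not modeled. Since $N[S,S]$ is symmetric, every null vector is orthogonal to every column of $N$.

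**Definition 2 (Clustering)** *A clustering of a selection is a family of disjoint sets $F\subseteq S$ of nonzero columns of $N$ whose spans $R_F$ intersect pairwise in $\{0\}$. The dimension of the cluster $F$ is $k_F=\dim R_F$.*

**Definition 3 (Polynomial l-interpretation)** *A measurement model on a subset of $O$ is a polynomial l-interpretation if $\Sigma$ satisfies every polynomial equation that the model entails for all coefficients, error variances and latent covariances.*

The proof of Theorem 5 of SS establishes this property for tetrads and vanishing partial correlations.

## 4 Learning measurement models

### 4.1 A test for clusters of any dimension

Low rank alone does not justify a causal conclusion. For example, an observed mediator can imitate a latent. We therefore test each indicator against the rest of its cluster.

For $X\in F$, put

$$K=F\setminus\{X\},\quad V=O'\setminus\{X\},\quad M=N[V,K],\quad R=\operatorname{col}M .$$

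We call these objects the *frame* of $X$. Symmetry of $M[K,K]$ gives $\ker M\perp R$. It also shows that

$$\langle M\mu,r\rangle=\mu^{T}r\qquad(r\in R)$$

is a well-defined symmetric form on $R$. A node $Z$ is *aligned* if $\sigma_Z|_V\in R$. In that case $q(Z)=\langle\sigma_Z|_V,\sigma_Z|_V\rangle$ is the variance that the factors of the cluster appear to explain.

**Definition 4 (Passing)** *$X$ passes if its column in $N$ is a combination of the columns in $K$, and:*

- *(T1) $\langle r,r\rangle\ne0$ for every nonzero $r\in R$;*
- *(T2) the only diagonal matrix $D$ supported on $K$ with $D(\ker M)\subseteq R$ is zero;*
- *(T3) every aligned observed variable $H$ lies outside $V$ and has $q(H)\neq\operatorname{Var}H$.*

Condition (T1) asks for a definite factor covariance. Condition (T2) says that the other error variances are determined to first order without $X$. Condition (T3) prevents an observed variable from being a factor. A passing variable is itself aligned.

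**Lemma 1** *Almost surely, in the frame of any passing variable, an aligned observed variable has no descendant in $V$, and all its parents are aligned.*

### 4.2 Soundness

The *pattern* of a clustering is the graph whose observed nodes are the passing variables. For each cluster $F$ with a passing member it has $k_F$ latents, each a parent of all passing members of $F$. It has no other edges into observed nodes.

**Theorem 1** *Fix any $G$ and any latent distribution. Almost surely, the following hold simultaneously for every clustering of every selection.*

1. *Two distinct passing variables have no common observed ancestor. In particular, neither is an ancestor of the other.*
2. *Passing variables in different clusters have no common parent.*
3. *The latents of $G$ with at least two passing children in $F$ have a covariance matrix of rank at most $k_F$.*
4. *The pattern is a polynomial l-interpretation.*

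Because the statement is simultaneous, the clustering may come from any search, including an interrupted one. Part 3 extends Lemmas 9 and 10 of SS. In dimension one, the test follows from conditions already used by SS.

**Proposition 1** *Let $O'$ be partitioned into two or more sets of size at least three. Suppose that:*

- *$\sigma_{AC}\sigma_{BD}=\sigma_{AD}\sigma_{BC}$ for distinct $A,B,C,D\in O'$ with $A,B$ in the same set;*
- *no correlation within $O'$ vanishes, marginally or given one other observed variable;*
- *any two sets contain pairs $X_1,X_2$ and $Y_1,Y_2$, respectively, with $\sigma_{X_1X_2}\sigma_{Y_1Y_2}\ne\sigma_{X_1Y_2}\sigma_{X_2Y_1}$.*

*Then, for $S=O'$ and a suitable $\Omega$, these sets form a clustering with all $k_F=1$, and every member of $O'$ passes.*

## 5 Purification and identifiability

### 5.1 Algorithm

There are $3^n$ choices of $(S,J)$, each with a rank minimization over $\Omega$. The algorithm in Table 1 reads an optimal choice from one null vector. Random vectors in a subspace are drawn with independent normal coefficients in a basis.

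> **Algorithm BuildFactorClusters**
> Input: a covariance matrix $\Sigma$
>
> 1. Draw $2\times2$ matrices $D_1,\dots,D_n$ with independent standard normal entries. Compute the kernel $\mathcal K$ of the $2n\times2n$ matrix whose $(i,j)$ block is $\sigma_{ij}(D_i-D_j)$.
> 2. Draw $x=(x_1,\dots,x_n)\in\mathcal K$, with $x_i\in\mathbb R^2$, and put $y_i=\sum_j\sigma_{ij}x_j$. Record the selection $S=\{i:x_i\ne0\}$, $J=\{i:x_i=0\ne y_i\}$, with $\omega_i$ defined on $S$ by $y_i=\omega_ix_i$.
> 3. For each $i$ in this first set $S$, repeat Step 2 with $x$ drawn from $\{x\in\mathcal K:x_i=0\}$.
> 4. For each recorded selection, take as clusters the finest partition of the nonzero columns of $N$ into sets with linearly independent spans.
> 5. Apply Definition 4 and return the resulting patterns.

Table 1: Returns at most $n+1$ patterns.

**Theorem 2** *Every positive definite $\Sigma$ has a selection $(S^*,J^*,\Omega^*)$ of maximum score such that every selection of maximum score has $S\supseteq S^*$, $J\supseteq J^*$, and $\Omega=\Omega^*$ on $S^*$. With probability one over the random draws, Steps 1 and 2 find it in $O(n^3)$ arithmetic operations. The whole algorithm is well defined and takes $O(n^5)$ operations.*

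Theorem 1 applies to every returned pattern. For comparison, a full run of the procedure of SS has an $O(n^6)$ loop and a clique enumeration, for dimension one alone.

### 5.2 What is recovered

Our first guarantee depends only on a set of indicators and its neighborhood. The set is not known to the algorithm, and it may be an arbitrarily small part of $O$.

**Theorem 3** *Let $P\subseteq O$ admit no directed path of positive length from $P$ to $P$. Let $d$ count the observed variables outside $P$ that are parents or descendants of members of $P$. Suppose that the latent parents of $P$ have a nonsingular covariance matrix, and that any $j\ge1$ of them together have at least $2j+d+1$ children in $P$. Then, almost surely, all but at most $d$ members $X$ of $P$ lie in $S^*$ and have $\omega^*_X=\zeta_X$.*

To recover the clusters themselves we must also exclude spurious members. Call $C\subseteq O$ a *block* if it is the set of observed nodes in a union of connected components of the measurement model. Latents of different blocks may be dependent.

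**Definition 5 (Regular block)** *A block $C$ is regular, with pure part $P\subseteq C$, if the following hold. Its true clusters are the sets of observed nodes of the connected components formed by $P$ and the edges from latents into $P$.*

- *(R1) No member of $P$ is adjacent to an observed variable.*
- *(R2) Any $j\ge1$ latent parents of a true cluster $F$ together have at least $2j+2$ children in $F$. For the set of all its latent parents, $2j+1$ children suffice if one of these latents is correlated with a latent parent of a variable outside $F$.*
- *(R3) $C\setminus P$ can be split into pairs, each either adjacent or assigned a common latent parent. The assigned latents are distinct and are not parents of $P$.*

The pairs in (R3) represent direct influences and correlated errors. They may have any further edges among them and may load on the latents of $P$. The case $C=P$ is allowed.

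**Theorem 4** *Let $C$ be a regular block. Call a pattern exact on $C$ if its observed nodes in $C$ are precisely $P$, and its clusters meeting $C$ are the true clusters, each with its true number of latents.*

1. *If $C=O$, then for every nonsingular $\Phi$ the first returned pattern is almost surely exact.*
2. *Whatever the graph outside $C$, for almost every positive definite $\Phi$ one of the returned patterns is almost surely exact on $C$.*

Step 3 is needed for part 2. Three arbitrary variables, for instance, can be fitted with one extra factor and gain a point of score. Lemma 4 in the Appendix shows that, for generic $\Phi$, all accidental fits involving the latents together gain at most one point. Excluding one suitable variable removes them all.

## 6 Computational limits

One might prefer to charge less for a discarded variable. This cannot be done efficiently unless P = NP.

**Theorem 5** *For every fixed rational $\lambda\in[0,1)$, computing the maximum of $|S|-2\operatorname{rank}N-\lambda|J|$ over the selections of a positive definite integer matrix is NP-hard.*

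## 7 Discussion and future work

Theorem 1 extends the soundness of purification to every dimension, and Theorems 2–4 supply an efficient search with recovery guarantees. Like Theorem 5 of SS, these results concern the population covariance matrix. We assume exact arithmetic, prove no finite-sample bound, and report no experiments.

Optimality refers to the selection, from which the test may still remove variables. Our search also does not contain the output of BuildPureClusters on every input. It can miss a small cluster with many contaminated neighbors, and a retained cross-loading indicator joins the clusters it touches. Theorem 1 remains valid for finer clusterings found by other means. Finding them efficiently is a natural next problem.

# Appendix

## A Proofs

We use the following facts about semialgebraic sets (van den Dries, 1998). They are closed under projection and admit semialgebraic choice functions. They have positive measure only if they have interior. A semialgebraic function on an open set is continuously differentiable off a closed null set.

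### A.1 Soundness

Let $c_H=(I-B)^{-1}e_H$. The rational function $(c_H)_Y$ is not identically zero exactly when $Y$ is a descendant of $H$. We remove the null set on which any of these nonzero functions vanishes.

The *type* of a clustering records $S$, $J$, the clusters, their dimensions and the passing variables. For each frame it also records $\operatorname{rank}M$, the aligned nodes, and the $H$ with $c_H|_V\in R$. There are finitely many types. The set of $\Theta$ admitting a given type is semialgebraic, and we remove it if it is null. Each remaining type occurs throughout some open set of $\Theta$, with a continuously differentiable choice $\Omega(\Theta)$. Lemma 1 and parts 1–3 of Theorem 1 concern only the type, $G$ and $\Phi$. We may therefore prove them on such an open set.

Dots denote derivatives in one of two kinds of direction. Increasing the coefficient of an edge $Z\to H$ gives $\dot{\mathbf X}=c_HZ$. Hence, for any node $Z'$,

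$$\dot\Sigma=c_H\sigma_Z^T+\sigma_Zc_H^T,\qquad \dot\sigma_{Z'}=\operatorname{Cov}(Z,Z')\,c_H+(c_H)_{Z'}\,\sigma_Z, \tag{1}$$

where $(c_H)_{Z'}=0$ if $Z'$ is latent. Multiplying all coefficients into $H$ by $1+t$, and $\zeta_H$ by $(1+t)^2$, amounts to $\dot{\mathbf X}=c_HH$. Hence

$$\dot\Sigma=c_H\sigma_H^T+\sigma_Hc_H^T,\qquad \dot c_H=(Bc_H)_H\,c_H. \tag{2}$$

**Lemma 2** *In the frame of a passing variable, suppose that $\dot\Sigma[V,V]=ab^T+ba^T$ with $b\in R$. Then every differentiable $r(\Theta)\in R(\Theta)$ satisfies $\dot r-\langle b,r\rangle a\in R$.*

**Proof:** Since $M$ has constant rank, any $w\in\ker M$ extends to a differentiable family of null vectors. Differentiating $Mw=0$ gives $\dot Mw\in R$. As $b^Tw=0$, we have $\dot Mw=(a^Tw)b-\dot\Omega w$. Thus $\dot\Omega w\in R$ for all $w\in\ker M$, and (T2) gives $\dot\Omega=0$ on $K$.

Write $r=M\mu$ with $\mu=M^+r$, which is differentiable by constancy of rank. Then

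$$\dot r=(b^T\mu)a+(a^T\mu)b+M\dot\mu .$$

The last two terms lie in $R$, and $b^T\mu=\langle b,r\rangle$. □

**Proof of Lemma 1:** Vectors are restricted to $V$ when compared with $R$. Let $Z$ be observed and aligned, and let $H$ be a child of $Z$ with a descendant in $V$, so that $c_H|_V\ne0$.

Apply Lemma 2 to (1) with $a=c_H$ and $b=r=\sigma_Z$. This gives

$$(\operatorname{Var}Z-q(Z))\,c_H\in R,$$

so $c_H\in R$ by (T3). Next apply Lemma 2 to (2) with $a=\sigma_H$ and $b=r=c_H$. This gives $\langle c_H,c_H\rangle\sigma_H\in R$, so $H$ is aligned by (T1).

Alignment therefore propagates along any directed path from $Z$ to $V$. No member of $V$ is aligned, so no such path exists.

Now let $H$ be observed and aligned, and let $Z$ be any parent of $H$. We have shown that $c_H|_V=0$. Along the edge $Z\to H$, equation (1) gives $\dot\Sigma[V,V]=0$ and $\dot\sigma_H|_V=(c_H)_H\sigma_Z|_V$. Lemma 2 with $a=b=0$ and $r=\sigma_H$ shows that $Z$ is aligned. □

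**Proof of Theorem 1:** *Part 1.* A passing variable $X$ is aligned in its own frame. By Lemma 1 and induction, all its observed ancestors are aligned and have no descendant in $V$. Every other passing variable lies in $V$.

*Part 2.* If $X\in F$ passes, the restriction of $R_F$ to $V$ is $R$. By Lemma 1, each parent $Z$ of $X$ therefore satisfies

$$\sigma_Z|_{O'}\in R_F+\mathbb Re_X. \tag{3}$$

Suppose that $Z$ is also a parent of a passing $Y\in F'\neq F$. Then

$$\sigma_Z|_{O'}=r+\gamma e_X=r'+\gamma'e_Y,\qquad r\in R_F,\ r'\in R_{F'}.$$

Some $w\in\ker N$ is supported on $F$ and has $w_X\ne0$. It is orthogonal to $r$, $r'$ and $e_Y$, so $\gamma=0$. Likewise $\gamma'=0$. Hence $\sigma_Z|_{O'}\in R_F\cap R_{F'}=\{0\}$ throughout the open set. But then, by (1), the derivative of $\operatorname{Cov}(X,Z)$ along $Z\to X$ is $(c_X)_X\operatorname{Var}Z\ne0$, a contradiction.

*Part 3.* Let the latent $Z$ have distinct passing children $X,Y\in F$. By (3), $\sigma_Z|_{O'}=r+\gamma e_X=r'+\gamma'e_Y$ with $r,r'\in R_F$. In the frame of $X$, some $w\in\ker M$ has $w_Y\ne0$, since otherwise $D=e_Ye_Y^T$ violates (T2). Pairing with $w$ gives $\gamma'=0$. Thus $\sigma_Z|_{O'}\in R_F$.

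Fix the frame of one passing $X_0\in F$. All the latents in question are aligned in it. Let $Z,Z'$ be two of them, possibly equal, and choose a passing child $Y\in F\setminus\{X_0\}$ of $Z$. Lemma 2 along $Z\to Y$, with $r=\sigma_{Z'}$, gives

$$\bigl(\operatorname{Cov}(Z,Z')-\langle\sigma_Z|_V,\sigma_{Z'}|_V\rangle\bigr)\,c_Y|_V\in R .$$

The vector $c_Y|_V$ is nonzero. If it lay in $R$, the use of (2) in Lemma 1 would make $Y\in V$ aligned. So the scalar vanishes, and the covariance matrix in question is a Gram matrix on the $k_F$-dimensional space $R$.

*Part 4.* Let $N_0$ be the principal submatrix of $\Sigma-\Omega$ on the union of the clusters. Let $\Lambda_0$ be block diagonal, where the columns of its block $F$ form an orthonormal basis of the row space of $N[O',F]$. Then $N_0\Lambda_0\Lambda_0^T=N_0$. By symmetry, $N_0=\Lambda_0\Psi\Lambda_0^T$ with $\Psi=\Lambda_0^TN_0\Lambda_0$.

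Restricting to the passing variables expresses their covariance matrix in the parameterization of the pattern, with symmetric $\Psi$ and diagonal $\Omega$. An entailed polynomial vanishes on a nonempty open set of these parameters, hence for all their values. □

**Proof of Proposition 1:** For a set $F$ of the partition, fix $Y\in O'\setminus F$. For $C\in O'$ put $v_C=\sigma_{CA}/\sigma_{YA}$, with any $A\in F\setminus\{C\}$. This number is nonzero, and the tetrads make it independent of $A$. With $\omega_A=\sigma_{AA}-v_A\sigma_{YA}$, column $A$ of $N$ is $\sigma_{YA}v$. The non-vanishing tetrads show that different sets span different lines.

Consider the frame of $X\in F$, and restrict $v$ to $V$. For $A\in K$ we have $\sigma_{YA}\langle v,v\rangle=v_A\neq0$, which gives (T1). No nonzero multiple of $v$ is supported on $K$, and no coordinate in $K$ vanishes on all of $\ker M$. This gives (T2).

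Let $H$ be observed and aligned, with $\sigma_H|_V=M\mu=\gamma v$. If $H\in V\setminus K$, then $\operatorname{Var}H=(M\mu)_H=q(H)$. If $H\in K$, then $\omega_He_H\in R$, so $\omega_H=0$ and again $\operatorname{Var}H=q(H)$. For (T3) it therefore suffices to exclude this equality. Choose $A\in K$ and $C\in O'\setminus F$, both different from $H$. Since $\sigma_{AC}=v_Av_C/\langle v,v\rangle$, the equality would give

$$\sigma_{AC}\operatorname{Var}H=\gamma^2v_Av_C=\sigma_{AH}\sigma_{CH},$$

a vanishing partial correlation. □

### A.2 Optimal selections

Put $E_i=e_i\sigma_i^T-\sigma_ie_i^T$, so that $E_iu=(\Sigma u)_ie_i-u_i\sigma_i$. For a subspace $U\subseteq\mathbb R^n$ define

$$\partial U=\sum_iE_iU,\qquad s(U)=\dim U-\dim\partial U,\qquad s^*=\max_Us(U).$$

Since $\partial(U+U')=\partial U+\partial U'$ and $\partial(U\cap U')\subseteq\partial U\cap\partial U'$,

$$s(U+U')+s(U\cap U')\ge s(U)+s(U'). \tag{4}$$

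Hence there is a least maximizer $U^*$. Suppose coordinate $i$ does not vanish on $U^*$. The subspace $\{u\in U^*:u_i=0\}$ has $s\ge s^*-1$, and every proper subspace of $U^*$ has $s\le s^*-1$. By (4), there is a least subspace $U^i$ of $\{u\in U^*:u_i=0\}$ with $s(U^i)=s^*-1$.

We need two published results.

- **Blow-up theorem.** Let $E_i$ be real skew-symmetric $n\times n$ matrices of rank at most two. For generic $2\times2$ matrices $D_i$, the matrix $\sum_iE_i\otimes D_i$ has rank $2(n-s^*)$. Here $n-s^*$ is the non-commutative rank (Fortin and Reutenauer, 2004, Theorem 1), and Oki and Soma (2023) prove that the second-order blow-up attains it.
- **Base packing** (Edmonds, 1965). A matroid on $T$ with rank function $\rho$ has two disjoint bases if and only if $|T\setminus I|\ge2(\rho(T)-\rho(I))$ for all $I\subseteq T$.

For a selection with null space $W$, put $T=S\cup J$ and define

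$$g_i=\sigma_i-\omega_ie_i,\quad \xi_i(u)=u_i\quad(i\in S);\qquad g_i=-e_i,\quad \xi_i(u)=(\Sigma u)_i\quad(i\in J).$$

The map $\xi$ is an isomorphism from $W$ onto the space of linear relations $\sum_T\xi_ig_i=0$. Indeed, the rows in $O'$ of this equation say that $\xi|_S\in W$, and the rows in $J$ determine $\xi|_J$. For $u\in W$,

$$E_iu=-\xi_i(u)g_i\quad(i\in T),\qquad E_iu=0\quad(i\notin T). \tag{5}$$

Let $\rho$ be the rank function of the $g_i$. Then $\rho(T)=\operatorname{rank}N+|J|$, so

$$s(W)\ \ge\ \dim W-\rho(T)\ =\ 2\dim W-|T|\ =\ \text{score}. \tag{6}$$

**Lemma 3** *Let $U$ be $U^*$ or some $U^i$. Then $U$ is the null space of a selection for which no $\xi_j$, $j\in T$, vanishes on $U$, and equality holds in (6). For each $j\in T$, the vectors $g_l$ with $l\ne j$ contain two disjoint bases of $\partial U$.*

**Proof:** Let $U'=(\partial U^*)^\perp$. Skew-symmetry gives $\partial U'\subseteq(U^*)^\perp$. So $s(U')\ge s^*$, and therefore $U^*\subseteq U'$. For $u,v\in U^*$ and every $j$, it follows that

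$$v^TE_ju=v_j(\Sigma u)_j-u_j(\Sigma v)_j=0 .$$

Thus the pairs $(u_j,(\Sigma u)_j)$, $u\in U$, span at most a line. Put $j$ in $J$ if they span the vertical line, and in $S$ if they span a line of finite slope $\omega_j$.

The null space $W$ of this selection contains $U$, and (5) gives $\partial W=\partial U=\operatorname{span}\{g_j\}$. If $U=U^*$, maximality of $s$ forces $W=U$. If $U=U^i$, each vector of $W$ satisfies the equations of the selection of $U^*$ and has $i$th coordinate zero. Maximality within $\{u\in U^*:u_i=0\}$ then forces $W=U$. In both cases (6) is an equality.

For $I\subsetneq T$, the relations supported on $I$ form a proper subspace $U_I$ of $U$, of dimension $|I|-\rho(I)$. By (5) and the minimality of $U$,

$$|I|-2\rho(I)\le s(U_I)<s(U)=|T|-2\rho(T).$$

So $|(T\setminus\{j\})\setminus I|\ge2(\rho(T)-\rho(I))$ for all $I\subseteq T\setminus\{j\}$. Taking $I=T\setminus\{j\}$ shows that deleting $j$ preserves the rank. Base packing now applies. □

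**Proof of Theorem 2:** Let $(S^*,J^*,\Omega^*)$ be the selection of $U^*$. By (6) and Lemma 3, its score $s^*$ is maximum. The null space of any optimal selection maximizes $s$, and so contains $U^*$. The pairs $(u_j,(\Sigma u)_j)$, $u\in U^*$, then give $S\supseteq S^*$, $J\supseteq J^*$ and $\Omega=\Omega^*$ on $S^*$.

The matrix in Step 1 is $\sum_iE_i\otimes D_i$, so $\dim\mathcal K=2s^*$ with probability one. Let $U$ be as in Lemma 3. By (5), $\mathcal K\cap(U\otimes\mathbb R^2)$ is isomorphic to the space of $\xi\in(\mathbb R^2)^T$ satisfying

$$\sum_lg_l\otimes\xi_l=0,\qquad\sum_lg_l\otimes D_l\xi_l=0. \tag{7}$$

Fix $j\in T$ and disjoint bases $I_1,I_2\subseteq T\setminus\{j\}$. Viewed as equations in $\partial U\otimes\mathbb R^2$ with unknowns indexed by $I_1\cup I_2$, system (7) is square. It is nonsingular when $D_l$ is zero on $I_1$ and the identity on $I_2$, hence nonsingular with probability one. So the solution space has dimension $2|T|-4\rho(T)=2s(U)$, and $\xi_j$ can be prescribed freely. A random solution therefore has every $\xi_j\neq0$, and Step 2 reads from it the selection of $U$.

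For $U=U^*$, the solution space is all of $\mathcal K$ by dimension. For $i\in S^*$, the map $x\mapsto x_i$ is thus onto $\mathbb R^2$, and its kernel in $\mathcal K$ has dimension $2s^*-2$. That kernel contains $\mathcal K\cap(U^i\otimes\mathbb R^2)$, so the two are equal. Step 3 therefore records the selections of the $U^i$.

Steps 1 and 2 need only Gaussian elimination. The partition in Step 4 consists of the connected components of the column matroid, which can be read from a reduced echelon form. Each of the at most $n(n+1)$ frames is tested in $O(n^3)$ operations:

- (T1) says that $M[K,K]$ is semidefinite, of either sign, with the same rank as $M$.
- Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $R^\perp$ and $\ker M$. Then $\|\Pi_1\operatorname{diag}(\delta)\Pi_2\|_F^2=\delta^T(\Pi_1\circ\Pi_2)\delta$, where $\circ$ is the entrywise product. So (T2) says that $(\Pi_1\circ\Pi_2)[K,K]$ is nonsingular.
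- The column condition and (T3) require linear systems with at most $n$ right-hand sides. □

### A.3 Recovery

Let $\mathcal L$ be the set of latent parents of $P$, and $k=|\mathcal L|$. Write $\Lambda_I$ for the rows of $\Lambda$ indexed by $I\subseteq P$. Almost surely each $\Lambda_I$ has its generic rank, the size of a largest matching of $I$ into $\mathcal L$.

**Proof of Theorem 3:** Let $P^-$ be the set of observed parents of $P$, and $P^+$ the set of its descendants outside $P$. The sets $P,P^-,P^+$ are disjoint. Take the selection $S=P\cup P^-$, $J=P^+$, with $\omega=\zeta$ on $P$ and $\omega=0$ on $P^-$.

Put $\tilde X=X-\epsilon_X$ for $X\in P$, and $\tilde X=X$ for $X\in P^-$. Column $X$ of $N$ lists the covariances of $O'$ with $\tilde X$, and $N[S,S]$ is the covariance matrix of the $\tilde X$. So the columns have the same linear dependencies as the centered variables $\tilde X$. These are combinations of $\mathcal L\cup P^-$, a set with nonsingular covariance matrix. In particular, the score is at least $|P|-2k-d$.

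Let $W$ be the null space and $U=W\cap U^*$. By (4) and (6), $s(U)\ge s(W)\geq|P|-2k-d$. Let $I$ be the set of coordinates that do not vanish on $U$, and $P'=I\cap P$. Then $P'\subseteq S^*$ and $\omega^*=\zeta$ on $P'$.

The columns $I$ of $N$ have rank $r\ge|I\cap P^-|+\operatorname{rank}\Lambda_{P'}$. Also $\dim U\le|I|-r$, and $\dim\partial U\ge r$ by (5). Hence

$$|P|-2k-d\le s(U)\le|P'|-2\operatorname{rank}\Lambda_{P'} .$$

With $j=k-\operatorname{rank}\Lambda_{P'}$, this says $|P\setminus P'|\le2j+d$.

If $j\ge1$, the deficiency form of Hall's theorem gives $m\ge j$ latents with only $m-j$ children in $P'$. Then $|P\setminus P'|\ge2m+d+1-(m-j)>2j+d$, a contradiction. So $j=0$ and $|P\setminus P'|\le d$. □

Let $A=(I-B)^{-1}\Lambda$ be the matrix of total effects of the latents through the measurement model.

**Lemma 4** *For almost every $(\Phi,\Theta)$, either $A^TU^*=0$, or $A^TU^i=0$ for some $i\in S^*$ at which $\omega_i^*$ has a nonzero derivative in $\Phi$.*

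**Proof:** The optimal selection is a semialgebraic function of $(\Phi,\Theta)$. Near almost every point, $S^*$, $J^*$ and $\operatorname{rank}N$ are constant and $\Omega^*$ is continuously differentiable.

Move $\Phi$ in the direction $\beta\beta^T$, so that $\dot\Sigma=(A\beta)(A\beta)^T$. Differentiate $Nu=0$ along a family of null vectors and multiply by $u^T$. Since $u^TN=0$,

$$(\beta^TA^Tu)^2=\sum_{i\in S^*}\dot\omega_i(\beta)\,u_i^2\qquad(u\in U^*). \tag{8}$$

Each $\dot\omega_i$ is a quadratic form in $\beta$. Let $I$ index the forms that are not identically zero, and put $U'=\{u\in U^*:u|_I=0\}$. By (8), $A^TU'=0$. If $I$ is empty, we are done.

Otherwise choose $\beta$ with $\dot\omega_i(\beta)\ne0$ for all $i\in I$. Let $p$ be the dimension of the projection of $U^*$ to $\mathbb R^I$. The right side of (8) is a nondegenerate form on $\mathbb R^I$ whose restriction to this projection has rank at most one. The radical of the restriction has dimension at least $p-1$ and lies in an orthogonal complement of dimension $|I|-p$. Hence $2p\le|I|+1$.

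The space $U'$ consists of the relations supported on $T\setminus I$, where $T=S^*\cup J^*$. By (5),

$$s(U')\ge2(\dim U^*-p)-|T\setminus I|=s^*-2p+|I|\ge s^*-1 .$$

For any $i\in I$, minimality now gives $U^i\subseteq U'$. □

**Proof of Theorem 4:** The selection $(P,\emptyset,\operatorname{diag}(\zeta|_P))$ has $N=\operatorname{Cov}(\mathbf X,\mathbf L)\Lambda_P^T$. Its null space is $W_P=\{w\in\mathbb R^P:\Lambda_P^Tw=0\}$, and its score is $|P|-2k$. Theorem 3 with $d=0$ gives $P\subseteq S^*$ and $\omega^*=\zeta$ on $P$. Hence $W_P\subseteq U^*$.

*The selection when $C=O$.* By (R2) and Hall's theorem, $P$ contains disjoint sets $I_1,I_2$, each matched onto $\mathcal L$. Add one member of each pair in (R3) to $I_1$, and the other to $I_2$. Give coefficient one to the matching edges and to the edge, or two latent edges, that justify each pair. Set all other coefficients to zero. Up to ordering, $\Sigma[I_1,I_2]$ is then the direct sum of a principal submatrix of $\Phi$ and a positive diagonal matrix. Thus it is nonsingular almost surely.

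The only nonzero blocks of $E=\sum_{i\in I_1}E_i$ are $\Sigma[I_1,O\setminus I_1]$ and its negative transpose. So $\operatorname{rank}E=2|I_1|=2k+n-|P|$. Since $EU\subseteq\partial U$ for every $U$, we get $s^*\le\dim\ker E=|P|-2k$. Therefore $W_P$ is a maximizer, and $U^*=W_P$.

*The selection for general $C$.* Let $U$ be the subspace supplied by Lemma 4. If $U=U^i$, then $i\notin P$, because on $P$ the value $\omega^*=\zeta$ does not depend on $\Phi$.

The matrix $\Sigma-A\Phi A^T$ is block diagonal with respect to $C$ and $O\setminus C$, and each column of $A$ is supported in one of these sets. Split $u\in U$ accordingly as $u_1+u_2$. Then $A^Tu_j=0$, and $\Sigma u_j$ is the corresponding part of $\Sigma u$. So both parts are null vectors of the selection of $U$, and $U=U_1\oplus U_2$.

The spaces $U_1,U_2$ are the relations supported on $T_1=T\cap C$ and $T_2=T\setminus C$. By (5), $s(U_j)=2\dim U_j-|T_j|$, so $s(U)=s(U_1)+s(U_2)$.

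Let $s_C$ be the function $s$ for the matrix $\Sigma[C,C]$. By the previous case, its maximum is $|P|-2k$ and its least maximizer is $W_P$. Deleting coordinates cannot increase $\dim\partial U_1$, so

$$s(U_1)\le s_C(U_1)\le|P|-2k\le s(W_P). \tag{9}$$

Consequently $s(W_P\oplus U_2)\ge s(W_P)+s(U_2)\ge s(U)$. The subspace $W_P\oplus U_2$ belongs to the family in which $U$ is the least maximizer. Hence $U_1\subseteq W_P$, and equality holds throughout (9). Then $U_1$ maximizes $s_C$, which gives $U_1=W_P$.

In both cases, a recorded selection has $S\cap C=P$, $J\cap C=\emptyset$ and $\omega=\zeta$ on $P$. Its null space is the direct sum of $W_P$ and a space supported outside $C$.

*The clusters.* Step 4 therefore partitions $P$ according to the dependencies among the rows of $\Lambda_P$. Different true clusters have independent row spans. Suppose a true cluster $F$ splits into nonempty sets $F_1,F_2$ with independent row spans. By connectedness, some latent $L$ has children $X_1\in F_1$ and $X_2\in F_2$. By (R2), deleting $X_j$ does not lower the rank of $\Lambda_F$, so its row is spanned by the other rows of $F_j$. All ranks are generic, so this remains true under a small change in the coefficient of $L\to X_j$. Both spans therefore contain the unit vector of $L$, a contradiction.

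*The test.* Fix a true cluster $F$ and $X\in F$. Let $\mathbf L_F$ be the vector of its latent parents, with covariance matrix $\Phi_F$, and restrict $\Lambda$ to these columns. By (R2), $\Lambda_K$ has full column rank. So the column of $X$ is spanned by those of $K$, and $k_F$ is the true number of latents. The space $R$ consists of the vectors $r_\beta=\operatorname{Cov}(\mathbf X_V,\beta^T\mathbf L_F)$, and $\langle r_\beta,r_\beta\rangle=\beta^T\Phi_F\beta$. This proves (T1).

Fix $i\in K$. We claim there are disjoint sets $I_1\subseteq K\setminus\{i\}$ and $I_2\subseteq V\setminus\{i\}$ such that $\Lambda_{I_1}$ is nonsingular and no nonzero vector of $R$ vanishes on $I_2$. If $|F|\ge2k_F+2$, Hall's theorem gives two disjoint matchings of the latents into $K\setminus\{i\}$, which suffices.

If $|F|=2k_F+1$, there is $Y\in O'\setminus F$ with $y=\operatorname{Cov}(\mathbf L_F,Y)\ne0$ almost surely. In part 1 this follows from (R2), since $J=\emptyset$. In part 2 the entries of $\Phi$ are nonzero, so any $Y\in O'\setminus F$ will do. One exists because $F\ne O$, and because $J\ne\emptyset$ implies $U_2\ne0$.

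Choose a latent $L$ with $(\Phi_F^{-1}y)_L\ne0$. Hall's theorem gives disjoint $I_1,I_2'\subseteq K\setminus\{i\}$, with $I_1$ matched onto all the latents and $I_2'$ onto all but $L$. The vector $y$ does not depend on the loadings of $F$. So the rows of $\Lambda_{I_2'}$, together with $y^T\Phi_F^{-1}$, are almost surely independent. Taking $I_2=I_2'\cup\{Y\}$ proves the claim.

There is now $w\in\ker M$ supported on $I_1\cup\{i\}$ with $w_i=1$. If $Dw\in R$, then $Dw=0$, because it vanishes on $I_2$. Thus $D_{ii}=0$, which proves (T2). Moreover $w\perp R$ and $w^T\sigma_i=\zeta_i\ne0$, so no member of $K$ is aligned.

Finally, let $H\notin K$ be observed, with $\sigma_H|_V=r_\beta$. By (R1), $H$ is uncorrelated with the errors of $K$. The rows $K$ therefore give $\operatorname{Cov}(\mathbf L_F,H)=\Phi_F\beta$. Thus $q(H)$ is the variance of the linear projection of $H$ on $\mathbf L_F$. It is smaller than $\operatorname{Var}H$, since $H$ has a nonzero error component. If $H$ were in $V$, row $H$ would give $\operatorname{Var}H=\beta^T\Phi_F\beta=q(H)$, a contradiction. This proves (T3). □

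### A.4 Hardness

**Proof of Theorem 5:** We reduce from minimum vertex cover, whose size we denote by $\tau$. Fix an integer $t\ge2$ with $(1+\lambda)t/(t-1)\le2$. Given a graph $\Gamma_0$ with $m$ edges, insert a chain of $2t$ new vertices into each edge. Call the result $\Gamma$, and let $n$ be its number of vertices. Inserting two vertices into an edge raises $\tau$ by one (Poljak, 1974), so $\tau(\Gamma)=\tau(\Gamma_0)+mt$.

Let $\Sigma$ be $nI$ plus the adjacency matrix of $\Gamma$. It is positive definite by diagonal dominance. We show that the maximum in the theorem equals $n-(1+\lambda)\tau(\Gamma)$. This value is attained by discarding a minimum cover and putting all other vertices in $S$ with $\omega_i=n$.

Conversely, take any selection and let $Q=O\setminus(S\cup J)$. Suppose $p$ chains miss $J$. Delete $J$ and one end vertex of each of these chains. What remains is an induced forest. Let $\nu$ be the size of its largest matching. Then $p(t-1)\le\nu$, and König's theorem gives

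$$\tau(\Gamma)\le|J|+p+\nu\le|J|+\frac{t}{t-1}\,\nu .$$

At least $\nu-|Q|/2$ edges of the matching have an endpoint in $S$. Use such an endpoint as a column of $N$, and the other endpoint as a row. The resulting square submatrix contains no diagonal entry of $\Sigma-\Omega$. Its determinant has exactly one nonzero term, because a forest has at most one perfect matching. Hence $2\nu\le2\operatorname{rank}N+|Q|$, and

$$|S|-2\operatorname{rank}N-\lambda|J|\ \le\ n-(1+\lambda)|J|-2\nu\ \le\ n-(1+\lambda)\tau(\Gamma).$$

The maximum therefore determines $\tau(\Gamma_0)$. □
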